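# Row sparsification of Hamiltonians for all evolution times by vertex splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the row sparsity of a sparsified Hamiltonian must grow with the evolution time. On the original vertex set it must, even for the complete graph. We show that it need not if each vertex may be replaced by a uniform superposition of copies. Let $H$ be an $n\times n$ Hermitian matrix, and let $h$ be the spectral norm of its entrywise absolute value. For every $d\ge3$ and $0<\epsilon\le1$, we construct a time-independent Hamiltonian on $\mathrm{poly}(n/\epsilon)$ copies, of degree at most $d$ and norm $O(h(1+1/(\epsilon\sqrt d)))$, that reproduces $e^{-itH}$ to error $\epsilon$ for all real $t$. In the worst case this norm is optimal up to a constant, even if accuracy is required only until time $1/h$. For a finite horizon $T\ge 1/(h\epsilon)$ and any fixed $\beta>0$, it suffices to use $O(n\log(2n)(hT/\epsilon)^{2+\beta})$ copies.

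## 1 Introduction

Many quantum algorithms and quantum walk constructions require a Hamiltonian with few non-zero entries in each row. Subramanian and Herbert [1] proposed obtaining one by classical spectral sparsification [2]. Their analysis excludes graphs such as the star, and for long times it assumes that the sparsifier commutes with the input. It also calls for a finer sparsifier as the evolution time increases. This suggests a question: can one row-sparse Hamiltonian, of norm comparable to that of the input, serve for *every* evolution time?

To the best of our knowledge, existing general methods all pay for time in either degree or norm. Spectral sparsifiers [2–4] control the dynamics through the bound $\|e^{-itH}-e^{-it\tilde H}\|\le|t|\,\|H-\tilde H\|$, which leads to degree of order $T^2/\epsilon^2$ for a horizon $T$. The closest construction to ours is that of Balasubramanian, Li and Harrow [5, Section 6.3], who replace vertices by large sets and then sparsify. Their encoded subspace is approximately invariant, and their guarantee is for a bounded time. One can also tie the copies of each vertex together by a heavily weighted expander, as in the replacement product [6]. The degree is then constant, but the usual perturbative bound needs a weight proportional to $T$. Work on many-body sparsification and gadgets [7–9] concerns a different object, the graph of interactions between qubits.

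We show that neither degree nor norm need depend on time or dimension. Sampling a few edges per vertex produces an error that does not vanish as the number of copies grows. In a suitable sampling scheme, however, its effect on the energies is a *known scalar function*. We cancel it in advance by sampling from $g(H)$ instead of $H$, where $g$ is the inverse function. The remaining error in the energies decreases with the number of copies, and one further matching removes it exactly.

Several ingredients come from earlier work. The parameter $h$, and rescaling by a Perron-type vector, appear in Childs' quantum walk simulation [10]. Deterministic shifts of outlying eigenvalues are familiar from spiked random matrices [11], and outliers of sparse block models are analysed on trees in [12]. Dong and McKenzie [13], extending work of Alon and Wei, prescribe the limits of a fixed number of top eigenvalues of regular graphs. We need exact eigenvalues, as well as control of the eigenvectors. Our tree model realises a positive definite function of the kind studied by Bożejko [14]. Passing from an approximate spectrum to an exact one follows an idea of Colin de Verdière [15].

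Section 2 states the problem and the main theorem. Section 3 gives the construction, Section 4 proves lower bounds, and Section 5 discusses what remains open.

### Contributions

1. After splitting into polynomially many vertices, every Hermitian matrix has a sparsifier of degree three and norm $O(h/\epsilon)$ that is $\epsilon$-accurate for all time. No assumption of reality, regularity or commutation is needed.
2. For each degree $d\ge3$ and $\epsilon\le1/4$, the worst-case norm required is $\Theta(h(1+1/(\epsilon\sqrt d)))$. This holds for every horizon from $1/h$ to $\infty$.
3. The upper bound fails at degree two, and it fails without splitting.
4. For constant degree, $\epsilon\le1/60$ and $1/\epsilon\le hT\le\epsilon\sqrt n$, our number of vertices is worst-case optimal at this norm, up to logarithms and a factor $(hT/\epsilon)^\beta$.

## 2 Setup and problem statement

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute row sum. The uniform unit vector in $\mathbb C^m$ is $u_m$. The letters $c,C$ denote positive absolute constants, and $C_\beta$ depends only on $\beta$. Their values may change between occurrences.

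Let $h=\|\mathrm{abs}(H)\|$, where $\mathrm{abs}(H)_{uv}=|H_{uv}|$. Then $\|H\|\le h\le\|H\|_\infty$, and $h=\|H\|$ for the adjacency matrix of any graph with non-negative weights.

The *degree* of a Hermitian matrix is the largest number of non-zero off-diagonal entries in a row. Thus degree $d$ gives row sparsity at most $d+1$. A *splitting* is an isometry $W:\mathbb C^n\to\mathbb C^N$ that sends each $|v\rangle$ to the uniform superposition over a set of copies of $v$, where these sets partition $[N]$.

A *$(T,\epsilon)$-sparsifier* of $H$ consists of a splitting $W$ and an $N\times N$ Hermitian matrix $\tilde H$ such that
$$\|e^{-it\tilde H}W-We^{-itH}\|\le\epsilon\qquad\text{for all real }t\text{ with }|t|\le T.$$
Its degree and norm are those of $\tilde H$. A measurement of the vertex is decoded by forgetting which copy was observed.

**Theorem 2.1.** *Fix $0<\beta\le1$. Let $H\ne0$ be an $n\times n$ Hermitian matrix, let $d\ge3$ be an integer, and let $0<\epsilon\le1$. Each of the following exists with degree at most $d$ and*
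$$\|\tilde H\|\le C_\beta\,h\Big(1+\frac1{\epsilon\sqrt d}\Big).$$

*(i) For each finite $T\ge1/(h\epsilon)$, a $(T,\epsilon)$-sparsifier with $N\le C_\beta\,n\log(2n)\,(hT/\epsilon)^{2+\beta}$.*

*(ii) An $(\infty,\epsilon)$-sparsifier with $N\le C_\beta\,n\log(2n)\,(n+1/\epsilon)^{4+2\beta}$, together with an isometry $V$ satisfying*
$$\tilde HV=VH,\qquad\|V-W\|\le\epsilon/2.$$

*If $H$ is real, then $\tilde H$ can be taken real.*

## 3 Constructing a sparsifier for all times

We first reduce to matrices with bounded row sums. We then define a sparse template, solve it on an infinite tree, and transfer the solution to a finite random graph. The last step makes the solution exact.

### 3.1 Splitting removes heavy rows

**Proposition 3.1.** *There is a splitting $W_0$ into at most $5n$ vertices with $\|W_0HW_0^\dagger\|_\infty\le3h$.*

*Proof.* Let $\psi=\sum_{j\ge0}(\mathrm{abs}(H)/2h)^j\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then $\psi_v\ge1$, $\|\psi\|\le2\sqrt n$, and $\mathrm{abs}(H)\psi\le2h\psi$ entrywise. Give $v$ exactly $m_v=\lceil\psi_v^2\rceil\le2\psi_v^2$ copies, so that $\sum_vm_v\le5n$. The absolute row sum at a copy of $v$ is
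$$\sum_u|H_{vu}|\sqrt{m_u/m_v}\le\sqrt2\sum_u|H_{vu}|\psi_u/\psi_v\le2\sqrt2\,h.\qquad\square$$

This step introduces no error, since $(W_0HW_0^\dagger)W_0=W_0H$. After rescaling, we may therefore assume throughout Sections 3.2–3.5 that
$$\|H\|_\infty\le1/10.$$

### 3.2 A sparse template with a spectral gap

Choose parameters as follows.

- If $d\ge5$, put $q=1$, $k=d-4$ and $(\alpha_1,\alpha_2,\alpha_3)=(1,1,1)$.
- If $d\in\{3,4\}$, put $q=3$, $k=1$ and $(\alpha_1,\alpha_2,\alpha_3)=(1,1,2)$.

In both cases $k\ge d/5$. Let $L_q$ be the Laplacian of the path on $\{1,\dots,q\}$, so $L_1=0$. Given self-adjoint involutions $x_1,\dots,x_{k+3}$ on a Hilbert space and a number $a>0$, define
$$L=L_q\otimes I+\sum_{i\le3}|\alpha_i\rangle\langle\alpha_i|\otimes(I-x_i),\qquad S=\frac1k\,|q\rangle\langle q|\otimes\sum_{i>3}x_i,\qquad B=aL+S.\tag{1}$$
We have $\|S\|\le1$ and $L\succeq0$. Summing the norms of the blocks in each row gives $\|L\|\le6$. We call $1,2,3$ the *mixing* letters and the other indices the *sampling* letters.

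**Proposition 3.2.** *Let $\gamma=1/600$ and $a\ge5/\gamma$. Let $P$ be an orthogonal projector with $x_iP=P$ for $i\le3$ and*
$$\sum_{i\le3}(I-x_i)\succeq\tfrac1{10}(I-P).$$
*Then $L$ vanishes on $u_q\otimes\operatorname{ran}P$ and is at least $\gamma$ on its orthogonal complement. The spectrum of $B$ lies in $[-1,1]\cup[\gamma a-1,6a+1]$, and its spectral projector $\Pi$ for $[-1,1]$ has the same rank as $P$.*

*Proof.* The vanishing is immediate, as is the lower bound when $q=1$. For $q=3$, take $\psi=(\psi_1,\psi_2,\psi_3)$ in the complement. Its mean $\bar\psi$ is orthogonal to $\operatorname{ran}P$. Put $\mathcal E=\langle\psi,L\psi\rangle$. The spectral gap of $L_3$ is $1$, and $(I-x_i)^2=2(I-x_i)$, so
$$\sum_\alpha\|\psi_\alpha-\bar\psi\|^2\le\mathcal E,\qquad\|(I-x_i)\psi_{\alpha_i}\|^2\le2\mathcal E.$$
Hence $\|(I-x_i)\bar\psi\|^2\le(2+\sqrt2)^2\mathcal E\le12\mathcal E$ for $i\le3$. The hypothesis gives $\|\bar\psi\|^2\le180\mathcal E$, and so $\|\psi\|^2\le541\mathcal E$.

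The location of the spectrum follows from $\|S\|\le1$. The gap stays open along $aL+tS$ for $0\le t\le1$, so the rank of the lower spectral projector is constant along this path. $\square$

### 3.3 Sampling shifts each energy by a known function

A word in the letters $1,\dots,k+3$ is *reduced* if adjacent letters differ. Write $x_w$ for the corresponding product, and $\tau(w)$ for the number of sampling letters in $w$.

Fix $\mu\in[-1,1]$ and put $\nu=\sqrt{1-\mu^2}$. The *tree model* has an orthonormal basis consisting of a vector $\Omega$ and vectors $e_w$, one for each non-empty reduced word ending in a sampling letter. Set $x_i\Omega=\Omega$ for $i\le3$, and
$$x_i\Omega=\mu\Omega+\nu e_i,\qquad x_ie_i=\nu\Omega-\mu e_i\qquad(i>3).$$
On every other $e_w$, the operator $x_i$ deletes the first letter of $w$ if that letter is $i$, and otherwise prefixes $i$. Each $x_i$ is a self-adjoint involution.

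By induction on the length of a non-empty reduced word $w$, the vector $x_w\Omega-\mu^{\tau(w)}\Omega$ is supported on words with the same first letter as $w$. Therefore
$$\langle\Omega,x_w\Omega\rangle=\mu^{\tau(w)}.\tag{2}$$

On $\Omega^\perp$, the operator $x_1+x_2+x_3$ is the adjacency operator of a disjoint union of infinite 3-regular trees. Its norm there is $2\sqrt2<2.9$ [16]. Thus Proposition 3.2 applies with $P=|\Omega\rangle\langle\Omega|$, and $B$ has exactly one eigenvalue in $[-1,1]$. Put $\omega=u_q\otimes\Omega$.

**Proposition 3.3.** *Let $a$ exceed a sufficiently large absolute constant. There is a function $g$, depending only on $a$ and $d$, that is holomorphic near the closed unit disc, is real on $[-1,1]$, and satisfies*
$$|g(\lambda)-q\lambda|\le C/a\qquad(|\lambda|\le1).$$
*For $\lambda\in[-1/10,1/10]$, the lowest eigenvalue of $B$ in the tree model with $\mu=g(\lambda)$ is exactly $\lambda$. In that model,*
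$$Z(\lambda):=\langle\omega,\Pi\omega\rangle\ge1-C/(a^2k).$$

*Proof.* For $i>3$, let branch $i$ be $\mathbb C^q$ tensored with the closed span of the words ending in $i$. Put $f_i=|q\rangle\otimes e_i$. Define $B_i$ on this branch by (1), with $x_ie_i$ replaced by $0$. The operators $B_i$ do not depend on $\mu$, are equivalent under relabelling, and satisfy $B_i\succeq\gamma a-1$. Hence
$$s(\lambda)=-\tfrac1k\langle f_i,(B_i-\lambda)^{-1}f_i\rangle$$
is independent of $i$, holomorphic near the unit disc, and $O(1/a)$ there.

Next we choose a non-zero $\xi\in\mathbb C^q$ and a scalar $\theta(\lambda)$ with
$$(aL_q-\lambda)\xi+\theta\,\xi_q|q\rangle=0.\tag{3}$$
For $q=1$, take $\xi=1$ and $\theta=\lambda$. For $q=3$, put $z=\lambda/a$ and take
$$\xi=(1,\ 1-z,\ 1-3z+z^2),\qquad\theta=\lambda\,\frac{3-4z+z^2}{1-3z+z^2}.$$
In both cases $\theta=q\lambda+O(1/a)$. The function
$$g=\frac{\theta-s}{1-s\theta}$$
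therefore has the stated analytic properties.

Now let $\lambda\in[-1/10,1/10]$ and $\mu=g(\lambda)$. Then $|\mu|\le1$ and $\theta=(\mu+s)/(1+s\mu)$. For any $\chi_i$ in branch $i$, the definitions give
$$B(\xi\otimes\Omega)=(aL_q\xi+\mu\xi_q|q\rangle)\otimes\Omega+\frac{\nu\xi_q}k\sum_{i>3}f_i,$$
$$B\chi_i=B_i\chi_i+\frac{\langle f_i,\chi_i\rangle}k\big(\nu|q\rangle\otimes\Omega-\mu f_i\big).$$
Take
$$\kappa=\frac{\nu\xi_q}{1+s\mu},\qquad\chi_i=-\frac\kappa k(B_i-\lambda)^{-1}f_i,$$
so that $\langle f_i,\chi_i\rangle=\kappa s$. Apply $B-\lambda$ to $\xi\otimes\Omega+\sum_i\chi_i$. The component in branch $i$ is $k^{-1}(\nu\xi_q-\kappa-\mu\kappa s)f_i=0$. The component at $\Omega$ vanishes by (3), because
$$\mu\xi_q+\nu\kappa s=\frac{\mu+s}{1+s\mu}\,\xi_q=\theta\xi_q.$$
Thus $\lambda$ is the eigenvalue in $[-1,1]$.

Finally, $\|(B-\lambda_0)\omega\|^2\le1/k$, where we take $\lambda_0=\mu$ if $q=1$ and $\lambda_0=0$ if $q=3$. The upper spectrum is at distance at least $\gamma a-2$ from $\lambda_0$. Hence $(1-Z)(\gamma a-2)^2\le1/k$. $\square$

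### 3.4 Sampling from the compensated Hamiltonian

Put $G=g(H)$. By Cauchy's estimate, every Taylor coefficient of $g(\lambda)-q\lambda$ has modulus at most $C/a$. Since $\|\cdot\|_\infty$ is submultiplicative, for large $a$ we have
$$\|G\|_\infty\le\frac3{10}+\frac Ca\sum_{j\ge0}10^{-j}\le1.$$

It follows that $G=\mathbb ER$ for a random unitary $R$ with one non-zero entry in each row and column. To see this, add a non-negative diagonal to $\mathrm{abs}(G)$ to obtain a doubly stochastic matrix $(p_{uv})$. Birkhoff's theorem gives a random permutation matrix with this mean. Multiply each of its non-zero entries $(u,v)$ by the phase of $G_{uv}$, and by a random sign of mean $|G_{uv}|/p_{uv}$. Here the phase of zero is taken to be $1$. Since $G$ is Hermitian, we also have $\mathbb ER^\dagger=G$.

Let $M$ be even, and draw independent uniform perfect matchings $\sigma_1,\dots,\sigma_{k+3}$ of $[M]$. Put $R_{i,e}=I$ for $i\le3$. For $i>3$ and $e\in\sigma_i$, let the $R_{i,e}$ be independent copies of $R$. Define involutions on $\mathbb C^M\otimes\mathbb C^n$ by
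$$X_i=\sum_{e=\{j<j'\}\in\sigma_i}\big(|j\rangle\langle j'|\otimes R_{i,e}+|j'\rangle\langle j|\otimes R_{i,e}^\dagger\big).$$
Let $\tilde H_0$ be the operator $B$ in (1) with $x_i=X_i$, and put
$$J=u_M\otimes I_n,\qquad W=u_q\otimes J.$$
The vertices are the triples $(\alpha,j,v)\in[q]\times[M]\times[n]$. Each $X_i$ has one non-zero entry per row, so $\tilde H_0$ has degree at most $d$. Vertices with $\alpha=q$ have at most $d-1$ neighbours, which leaves room for a correction.

The next proposition is the finite counterpart of (2).

**Proposition 3.4.** *For every reduced word $w$ of length $l$,*
$$\mathbb E\|J^\dagger X_wJ-G^{\tau(w)}\|\le Cl\sqrt{\log(2n)/M}.$$

*Proof.* The case $l=0$ is trivial. Otherwise, follow the letters of $w$ from right to left through the matchings, starting at $j\in[M]$. Let $R(j)$ be the product of the unitaries along this path. Then $J^\dagger X_wJ=M^{-1}\sum_jR(j)$.

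Reveal the matchings along the path. Until a point is repeated, the next edge is unrevealed, because $w$ is reduced. If $M\ge4l$, its endpoint is uniform among at least $M/2$ points. The probability of a repeated point is therefore at most $4l^2/M$, a bound that is trivial if $M<4l$.

Condition on the matchings. On a path without repetitions the unitaries are independent, so $R(j)$ has conditional mean $G^{\tau(w)}$. The expected distance between $G^{\tau(w)}$ and the conditional mean of $J^\dagger X_wJ$ is thus at most $2\min(1,4l^2/M)\le4l/\sqrt M$.

For the fluctuation we apply the matrix bounded differences inequality [17, Corollary 7.5] to the Hermitian dilation. It states that if changing the $r$th of several independent variables changes an $n\times n$ matrix $A$ by at most $b_r$ in norm, then
$$\Pr(\|A-\mathbb EA\|\ge t)\le2n\exp\Big(-\frac{t^2}{8\sum_rb_r^2}\Big).$$
If letter $i$ occurs $l_i$ times in $w$, then an edge of $\sigma_i$ lies on at most $2l_i$ of the $M$ paths. Changing its unitary changes their average by at most $4l_i/M$. So $\sum_rb_r^2\le8l^2/M$, and integrating the tail completes the proof. $\square$

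**Proposition 3.5.** *Fix $0<\beta\le1$. Let $a\ge C_\beta$, $0<\delta\le1/20$ and $M\ge C_\beta\delta^{-2-\beta}\log(2n)$. With probability at least $1/2$ the following hold. The matrix $\tilde H_0$ has $n$ eigenvalues in $[-1,1]$, and all its other eigenvalues are at least $4$. There is an isometry $V_0$ onto the lower spectral subspace with*
$$\|V_0^\dagger\tilde H_0V_0-H\|\le C\delta,\qquad\|V_0-W\|\le C\Big(\frac1{a\sqrt k}+\sqrt\delta\Big).$$

*Proof.* By Friedman's theorem [18], the union of three independent uniform perfect matchings has second eigenvalue at most $2.9$, with probability tending to one as $M\to\infty$. So with probability at least $9/10$, Proposition 3.2 applies with $P=JJ^\dagger$. This gives the claim about eigenvalues.

We next approximate $\Pi$ by a polynomial with small coefficients. Consider formal sums $F=\sum_wC_w\otimes x_w$ over reduced words, with $q\times q$ coefficients, and set
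$$|F|_1=\max_\alpha\sum_{w,\alpha'}|(C_w)_{\alpha\alpha'}|.$$
This norm is submultiplicative, and $\sum_w|\langle u_q,C_wu_q\rangle|\le|F|_1$. From (1) we have $|L|_1=6$, $|I-L/8|_1=1$ and $|S|_1=1$. Thus $y=(B+I)/(8a)$ satisfies
$$|y|_1\le1,\qquad|I-y|_1\le1+\frac1{4a}.$$
Whenever Proposition 3.2 applies, the spectrum of $y$ lies in $[0,1/(4a)]\cup[\gamma/8,1]$.

Put $c_0=\gamma^2/128$ and $K=\lceil c_0^{-1}\log(1/\delta)\rceil$. Choose $0<\vartheta\le\gamma/16$ whose binary entropy, in natural units, is at most $\beta c_0/8$. Define
$$p(y)=\sum_{j\le\vartheta K}\binom Kjy^j(1-y)^{K-j}.$$
On the upper interval, the binomial tail bound gives $0\le p\le e^{-c_0K}$. On the lower interval, $0\le1-p\le2^K(4a)^{-\vartheta K}\le e^{-c_0K}$ once $a\ge C_\beta$. Hence $\|p(y)-\Pi\|\le\delta$ whenever Proposition 3.2 applies. The entropy bound on binomial sums also gives, for $a\ge C_\beta$,
$$|p(y)|_1\le\Big(1+\frac1{4a}\Big)^Ke^{\beta c_0K/8}\le C\delta^{-\beta/4}.$$

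Let $F$ be either $p(y)$ or $p(y)S$, and put $\hat F(\mu)=\sum_w\langle u_q,C_wu_q\rangle\mu^{\tau(w)}$. All words involved have length at most $K+1$. Proposition 3.4 and the choice of $M$ give
$$\mathbb E\|W^\dagger F(X)W-\hat F(G)\|\le C\delta^{-\beta/4}(K+1)\sqrt{\log(2n)/M}\le\delta/10.$$
By Markov's inequality, with probability at least $7/10$ both deviations are at most $\delta$ and Proposition 3.2 applies. Assume this from now on.

By (2), $\hat F(\mu)=\langle\omega,F\omega\rangle$ in the tree model, where $S\omega=B\omega$. Proposition 3.3 then shows that $\hat F(g(\lambda))$ is within $\delta$ of $Z(\lambda)$ for the first choice of $F$, and of $\lambda Z(\lambda)$ for the second. In the finite model, $SW=\tilde H_0W$ and $\hat F(G)=(\hat F\circ g)(H)$. Writing $Y=W^\dagger\Pi W$, we obtain
$$\|Y-Z(H)\|\le3\delta,\qquad\|W^\dagger\Pi\tilde H_0W-HZ(H)\|\le3\delta.\tag{4}$$

For large $a$ we have $Z\ge3/4$, so $I/2\preceq Y\preceq I$. Set $V_0=\Pi WY^{-1/2}$, an isometry onto $\operatorname{ran}\Pi$. The binomial series shows that $A\mapsto A^{-1/2}$ is Lipschitz in norm on $I/2\preceq A\preceq I$. By (4),
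$$V_0^\dagger\tilde H_0V_0=Z(H)^{-1/2}\,HZ(H)\,Z(H)^{-1/2}+O(\delta)=H+O(\delta).$$
Finally, $V_0^\dagger W=Y^{1/2}$, so
$$\|V_0-W\|^2=2\|I-Y^{1/2}\|\le2\|I-Y\|\le C/(a^2k)+6\delta.\qquad\square$$

### 3.5 One more matching removes the remaining error

We need a standard perturbation estimate, in a form that does not involve the norm of the large matrix.

**Proposition 3.6.** *Let $A$ be Hermitian, with $n$ eigenvalues in $[-2,2]$ and all others at least $3$. Let $U$ be an isometry with $n$ columns, and let $H'$ be Hermitian with $\|H'\|\le1$ and $\|AU-UH'\|\le\rho\le1$. Then there is an isometry $U'$ onto the lower spectral subspace of $A$ with*
$$\|U'-U\|\le\rho,\qquad\|U'^\dagger AU'-U^\dagger AU\|\le2\rho^2.$$

*Proof.* Let $\Pi$ project onto that subspace, and put $Q=(I-\Pi)U$. Then
$$Q=\int_0^\infty e^{-tA}(I-\Pi)(AU-UH')e^{tH'}\,dt,$$
so $\|Q\|\le\rho/2$. Also $\|AQ\|\le\|QH'\|+\rho\le3\rho/2$.

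Take $U'=\Pi U(I-Q^\dagger Q)^{-1/2}$. Then $\|U'-\Pi U\|\le\|Q\|^2\le\rho^2/4$, which gives the first bound. For the second, write $U^\dagger AU=(\Pi U)^\dagger A(\Pi U)+Q^\dagger AQ$. The first term is within $\rho^2$ of $U'^\dagger AU'$, because $\|A\Pi\|\le2$. The second has norm at most $3\rho^2/4$. $\square$

**Proposition 3.7.** *Let $\tilde H_0$ and $V_0$ be as in Proposition 3.5. Suppose that $M\ge5000n^4$, $\|V_0-W\|\le1/100$ and*
$$\|V_0^\dagger\tilde H_0V_0-H\|\le\eta\le\frac1{216n^2}.$$
*Then there are a Hermitian $\tilde H$ of degree at most $d$ and an isometry $V$ with*
$$\tilde HV=VH,\qquad\|\tilde H-\tilde H_0\|\le6n\eta,\qquad\|V-V_0\|\le6n\eta.$$

*Proof.* Divide the vertices $(q,j,v)$ into sets $\mathcal A_1$ and $\mathcal A_2$, according to whether $j\le M/2$. Each set has size $m=nM/2$. Write $\ell(q,j,v)=v$. For a bijection $\pi:\mathcal A_1\to\mathcal A_2$ and an $n\times n$ matrix $E$, put
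$$D(E)=qn\sum_{x\in\mathcal A_1}E_{\ell(x),\ell(\pi x)}|x\rangle\langle\pi x|,\qquad\Delta(E)=D(E)+D(E)^\dagger.$$
The matrix $\Delta(E)$ is supported on one matching, and $\|\Delta(E)\|\le3n\|E\|$. We claim that some $\pi$ satisfies
$$\|V_0^\dagger\Delta(E)V_0-E\|\le\tfrac14\|E\|\qquad\text{for every Hermitian }E.\tag{5}$$

Choose $\pi$ uniformly. Let $W_i$ be $W$ with the rows outside $\mathcal A_i$ set to zero, for $i=1,2$. Then
$$\mathbb ED(E)=2q^2W_1EW_2^\dagger,\qquad W^\dagger W_i=W_i^\dagger W_i=I/(2q).$$
For Hermitian $E$, this gives $W^\dagger(\mathbb E\Delta(E))W=E$ and $\|\mathbb E\Delta(E)\|\le6\|E\|$. So $V_0^\dagger(\mathbb E\Delta(E))V_0$ is within $\frac{12}{100}\|E\|\le\|E\|/8$ of $E$.

Hoeffding's variance formula [19], applied in each coordinate, shows that a vector-valued sum $\sum_xb(x,\pi x)$ has variance at most $(m-1)^{-1}\sum_{x,x'}\|b(x,x')\|^2$. Apply this to the linear map $E\mapsto V_0^\dagger D(E)V_0$, using the Hilbert–Schmidt norm on linear maps. Here
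$$\|b(x,x')\|=qn\,\|V_0^\dagger|x\rangle\|\,\|V_0^\dagger|x'\rangle\|.$$
Since $\|V_0\|_F^2=n$, the variance is at most $9n^4/(m-1)$. Hence there is one $\pi$ such that, for every $E$,
$$\|V_0^\dagger(\Delta(E)-\mathbb E\Delta(E))V_0\|\le\frac{6n^2}{\sqrt{m-1}}\|E\|_F\le\frac{6n^{5/2}}{\sqrt{m-1}}\|E\|\le\tfrac18\|E\|.$$
This proves (5). Fix such a $\pi$.

We now iterate. Given $\tilde H_j$ and an isometry $V_j$ onto its lower spectral subspace, put
$$E_j=H-V_j^\dagger\tilde H_jV_j,\qquad\tilde H_{j+1}=\tilde H_j+\Delta(E_j).$$
Obtain $V_{j+1}$ from Proposition 3.6, with $A=\tilde H_{j+1}$, $U=V_j$, $H'=H-E_j$ and $\rho=\rho_j=3n\|E_j\|$.

Suppose that $\|E_i\|\le2^{-i}\eta$ for $i\le j$. Then $\sum_{i\le j}\rho_i\le6n\eta<1$. So the hypotheses of Proposition 3.6 hold, and $\|V_j-V_0\|\le6n\eta$. By (5),
$$\|E_{j+1}\|\le\tfrac14\|E_j\|+2\|V_j-V_0\|\rho_j+2\rho_j^2\le\big(\tfrac14+54n^2\eta\big)\|E_j\|\le\tfrac12\|E_j\|.$$
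This continues the induction. Both sequences therefore converge, to limits $\tilde H$ and $V$ within the stated distances. Taking the limit in $\tilde H_jV_j=V_j(H-E_j)$ gives $\tilde HV=VH$. All corrections use the same matching, on vertices that had at most $d-1$ neighbours. $\square$

### Overhead in norm and dimension

*Proof of Theorem 2.1.* Let $H$ be arbitrary again. Apply Sections 3.2–3.5 to $H'=W_0HW_0^\dagger/(30h)$, which has dimension $n'\le5n$. Take $a=C_\beta(1+1/(\epsilon\sqrt d))$, and take the least even $M$ permitted by Proposition 3.5. If $\delta\le c\epsilon^2$, that proposition gives $\|V_0-W\|\le\epsilon/100$.

For (i), choose $\delta=c\epsilon/(hT)\le c\epsilon^2$. The range of $V_0$ is invariant under $\tilde H_0$. So for $|t|\le30hT$,
$$\|e^{-it\tilde H_0}W-We^{-itH'}\|\le2\|V_0-W\|+C\delta|t|\le\epsilon.$$

For (ii), choose $\delta=c(n+1/\epsilon)^{-2}$. For small enough $c$, Proposition 3.7 applies with $\eta=C\delta$, and $6n'\eta\le\epsilon/4$. It gives an exact intertwiner $V$ with $\|V-W\|\le\epsilon/2$. The error at every time is then at most $2\|V-W\|\le\epsilon$.

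In both cases the matrix has norm at most $6a+2$ and dimension $qMn'$. Multiply it by $30h$, and compose the isometries with $W_0$. The product $WW_0$ is a splitting, and the stated bounds follow. Every step preserves real matrices. $\square$

## 4 Lower bounds

### 4.1 Norm, degree and the need for splitting

The complete graph with loops, $H=u_nu_n^\dagger$, has $h=1$. It supplies three lower bounds.

**Proposition 4.1.** *Let $0<\epsilon\le1/4$ and $1\le T<\infty$. Let $(\tilde H,W)$ be a $(T,\epsilon)$-sparsifier of $u_nu_n^\dagger$ of degree at most $d$, where $d\ge1$.*

*(a) If $n\ge4(d+1)$, then $\|\tilde H\|\ge c(1+1/(\epsilon\sqrt d))$.*

*(b) If $W=I$, then $d+1\ge c\min(n,T^2/\epsilon^2)$, whatever the norm of $\tilde H$.*

*(c) If $d\le2$ and $n\ge\epsilon^{-2}$, then $\|\tilde H\|\ge c/\epsilon^2$.*

*Proof.* Suppose that $Y$ has $n$ columns and at most $r\ge1$ non-zero entries per row. By Cauchy–Schwarz, $\|Yu_n\|\le\sqrt{r/n}\,\|Y\|_F$. If $Q$ has rank one and $\|Y-Q\|\le\eta$, then $\|Y\|_F\le\|Q\|+\sqrt n\,\eta$. Therefore
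$$\|Qu_n\|\le\sqrt r\,\big(\|Q\|/\sqrt n+2\eta\big).\tag{6}$$

Next put $A=T^{-1}\int_0^Te^{it\tilde H}We^{-itH}\,dt$. The integrand stays within $\epsilon$ of $W$. Averaging it and its derivative gives
$$\|A-W\|\le\epsilon,\qquad\|\tilde HA-AH\|\le\epsilon/T.\tag{7}$$
Write $\Lambda=\|\tilde H\|$. Evolving $Wu_n$ for time $1$ shows that $\Lambda\ge|e^{-i}-1|-\epsilon>0.7$.

(a) By (7), $\|\tilde HW-WH\|\le\epsilon(\Lambda+2)$. Apply (6) with $Y=\tilde HW$, $Q=WH$ and $r=d+1$. This gives $\epsilon(\Lambda+2)\ge1/(4\sqrt{d+1})$. Together with $\Lambda>0.7$, it proves the claim.

(b) Take $Y=\tilde H$ and $Q=AHA^{-1}$. By (7), we have $\|Q\|\le5/3$, $\|Qu_n\|\ge1/2$ and $\|Y-Q\|\le4\epsilon/(3T)$. The claim follows from (6).

(c) Let $p$ be a Taylor polynomial of $e^{-ix}$ of degree $K=O(\Lambda+\log(1/\epsilon))$, with error at most $\epsilon$ on $[-\Lambda,\Lambda]$. At degree two, $Y=(p(\tilde H)-I)W$ has at most $2K+1$ non-zero entries per row. It is within $2\epsilon$ of $Q=(e^{-i}-1)WH$. So (6) gives $2K+1\ge c/\epsilon^2$. This proves the claim for small $\epsilon$, and $\Lambda>0.7$ covers the remaining values. $\square$

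### 4.2 The number of vertices

Although the number of entries per row can be independent of time, the total number of entries cannot.

**Proposition 4.2.** *Let $0<\epsilon\le1/60$, $1\le T\le\infty$ and $1\le d\le N$. Suppose that every $n\times n$ Hermitian matrix with $h\le1$ has a $(T,\epsilon)$-sparsifier of dimension at most $N$, degree at most $d$ and norm at most $\Lambda$. Then*
$$Nd\log\big(N(2+\Lambda)\big)\ge c\,n\min(n,T^2/\epsilon^2).$$

*Proof.* Let $b=\min(n,\lfloor(T/30\epsilon)^2\rfloor)$, with $b=n$ if $T=\infty$. The Hermitian matrices supported on $\lfloor n/b\rfloor$ fixed diagonal blocks of size $b$ form a real space of dimension at least $nb/2$. By comparing volumes, its spectral-norm unit ball contains at least $2^{nb/2}$ matrices $A$ at mutual distance at least $1/2$. Each target $H=A/\sqrt b$ has $h\le\|H\|_\infty\le1$.

Put $t=30\epsilon\sqrt b\le T$. Since $\|A^j-A'^j\|\le j\|A-A'\|$, distinct targets satisfy
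$$\|e^{-itH}-e^{-itH'}\|\ge30\epsilon\,(2-e^{30\epsilon})\,\|A-A'\|>5\epsilon.$$

Round the real and imaginary parts of the entries of each sparsifier to a grid of spacing $\epsilon/(t(d+1))$, preserving zeros and Hermiticity. This changes its evolution at time $t$ by at most $\epsilon$. Each rounded pair $(\tilde H,W)$ thus determines $e^{-itH}$ to within $2\epsilon$, so distinct targets have distinct rounded pairs.

There are at most $Nn^N$ choices of dimension and splitting. Each of the at most $N(d+1)$ entries has at most $N$ positions in its row and $(C(1+\Lambda)d\sqrt n)^2$ values. As $n,d\le N$, there are at most $(N(2+\Lambda))^{CNd}$ rounded pairs. Taking logarithms completes the proof. $\square$

## 5 Discussion

Theorem 2.1 separates two kinds of error. An error in the eigenvectors does not accumulate, and it determines the degree and norm that are needed. An error in the energies does accumulate, but it can be removed by adding copies.

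The theorem also bears on the assumptions in [1]. The star is no longer an obstruction, since its centre can be split. A form of the commutation assumption can always be arranged: in part (ii), $\tilde H$ commutes with the embedded Hamiltonian $VHV^\dagger$ and agrees with it on the range of $V$. Some change of space is unavoidable, by Proposition 4.1(b).

These results concern what time-independent sparse matrices can represent. The construction reads the whole input matrix, and we claim no improvement in the query complexity of digital simulation. There is also no conflict with the obstruction of Aharonov and Zhou [7], which concerns the number of interactions per qubit.

### Open problems

The main gap is the number of vertices needed for $T=\infty$. At constant degree, small constant error and norm $O(h)$, our worst-case bounds are $\Omega(n^2/\log n)$ and $O(n^{5+\beta})$ for any fixed $\beta>0$. The loss comes from the accuracy required to start the iteration in Proposition 3.7. We have not optimised the constants, which are large. Finally, $h$ is the right scale in the worst case, but it can be far larger than $\|H\|$ when entries have varying signs. It would be interesting to know which such matrices have sparsifiers of constant degree and norm $O(\|H\|/\epsilon)$ that are valid for all time.
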